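# Approximation Thresholds For Inverse Max Flow With Inexact Observations Under Chebyshev Norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The inverse maximum flow problem under $\ell_\infty$-norm reduces to a maximum capacity path problem when the given flow is exact. We determine how far this result extends when the given feasible flow may be corrected by at most $\eta$ on each of the $m$ arcs. All weights are one, and the lower bounds assume $\mathcal P\ne\mathcal{NP}$. Leaving the flow uncorrected has additive error at most $\eta$, and no polynomial algorithm guarantees $(1-\varepsilon)\eta$ for a fixed $\varepsilon>0$. If corrections of the flow and of the bounds are measured in a single Chebyshev norm, the same solution is a 2-approximation, and no smaller constant is possible. We also give an algorithm that exceeds the tolerance by a factor of at most $\alpha\in[1,m]$ and the optimum by a factor of at most $2m/\alpha$, and we exclude the factors $m^a$ and $m^b$ whenever $a+b<1$. Finally, if a feasible flow is observed on only some arcs, the factor $2m$ is attainable and $m^{1-\varepsilon}$ is not, even for one observed arc.

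**Keywords:** inverse optimization, maximum flows, inexact data, hardness of approximation, promise satisfiability

## 1 Introduction

An inverse optimization problem starts from an observed solution and asks for the smallest change of the parameters that makes it optimal. The usual formulation treats the parameters as estimates and the observation as exact. When the observation is a measurement, it is an estimate too, and a small correction of it may save a part of the parameter change.

For exact observations the inverse maximum flow problem is well understood; see Heuberger [7] for a survey of the area. Yang *et al.* [11] solve it under the rectilinear norm. Deaconu [4] gives an $O(m\log n)$ algorithm for the Chebyshev norm. Güler and Hamacher [6] show that the weighted Chebyshev problem is a maximum capacity path problem on the residual graph. They also find, by one minimum cut computation, an optimal solution with the fewest perturbations.

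For inexact or incomplete observations, hardness is known for several related problems. Aswani *et al.* [1] prove that inverse optimization with noisy data is $\mathcal{NP}$-hard for general convex forward problems. The partial inverse minimum cut problem is $\mathcal{NP}$-hard under the weighted Chebyshev norm (Lai and Orlin [10]) and under the rectilinear norm (Gassner [5]). So is deciding whether an arc belongs to an optimal solution for some realization of interval data; see Chanas and Zieliński [3] and Kasperski and Zieliński [9]. We are not aware of an approximation threshold for the Chebyshev inverse maximum flow problem with an inexact or partial flow.

Let $G=(N,A,l,u)$ be a network with $n$ nodes, $m$ arcs, rational bounds $l\le u$, source $s$ and sink $t$. Let $\tilde f$ be a feasible flow that is not maximum. We write $D(\eta)$ for the smallest Chebyshev change of the bounds after which some flow within distance $\eta$ of $\tilde f$ is maximum. Both ends of this curve are easy to compute. The value $c^*=D(0)$ is the one found in [4, 6], and the smallest $\eta$ with $D(\eta)=0$ is given by a linear program. In Section 2 we show that

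$$c^*-\eta\;\le\;D(\eta)\;\le\;\max\{0,\;c^*-\eta/m\},$$

and we give an approximation algorithm.

Our main result, in Section 3, is that it is $\mathcal{NP}$-hard to tell whether the curve runs close to the lower bound or stays almost flat, as the upper bound does. It follows that the maximum capacity path method, which ignores the measurement error altogether, has the best possible worst-case additive error. It also has the best possible constant ratio for the mixed error, in which both corrections are minimized together. The proof uses the $(2+\varepsilon)$-SAT theorem of Austrin, Guruswami and Håstad [2]. Section 4 treats partially observed flows. We use unit weights throughout, so the lower bounds also hold for weighted norms.

## 2 Inverse Maximum Flow Problem with an Inexact Flow

A *flow* is a vector $f\in\mathbb R^A$ that satisfies conservation at all nodes other than $s$ and $t$. Its value is $v(f)$, and it is *feasible* if $l\le f\le u$. The maximum value of a feasible flow is $v^*$. For an $s-t$ cut $\omega=(S,\bar S)$, the sets of forward and backward arcs are $\omega^+$ and $\omega^-$.

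A *solution* is a triple $(f,\hat l,\hat u)$ in which $f$ is a maximum flow for the real bounds $\hat l,\hat u$. Its *cost* and its *deviation* are, respectively,

$$\max\{\|\hat l-l\|_\infty,\|\hat u-u\|_\infty\}\qquad\text{and}\qquad\|f-\tilde f\|_\infty .$$

Thus $D(\eta)$ is the minimum cost of a solution with deviation at most $\eta$. By the max-flow min-cut theorem, the flow of a solution saturates some cut for the bounds $\hat l,\hat u$. The solutions therefore form a finite union of polyhedra, and the minimum is attained. The same fact gives the following lemma.

**Lemma 1.** *If $(f,\hat l,\hat u)$ is a solution of cost $\delta$, then $l_e-\delta\le f_e\le u_e+\delta$ for all $e\in A$, and there is an $s-t$ cut $\omega$ with*

$$f_e\ge u_e-\delta\quad\text{for } e\in\omega^+,\qquad f_e\le l_e+\delta\quad\text{for } e\in\omega^-. \tag{1}$$

For a feasible flow $f$, let $c(f)$ be the minimum cost of a solution with flow $f$. We recall the result for exact observations. A maximum over the empty set is read as zero.

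**Theorem 2.** ***(Güler and Hamacher [6])*** *For every feasible flow $f$,*

$$c(f)=\min_\omega\,\max\Big\{\max_{e\in\omega^+}(u_e-f_e),\ \max_{e\in\omega^-}(f_e-l_e)\Big\},\tag{2}$$

*and this is the maximum capacity of an $s-t$ path in the residual graph of $f$. Among the solutions with flow $f$ and cost $c(f)$, one that changes the fewest bounds can be found in strongly polynomial time.*

Let $c^*=c(\tilde f)$, and let $h$ be this smallest number of changed bounds for $\tilde f$. It suffices to change one bound on each arc of a cut, so $1\le h\le m$. The number $h$ also gives a rate at which corrections of the flow reduce the cost.

**Lemma 3.** *For every $\eta\ge0$,*

$$c^*-\eta\le D(\eta)\le\max\{0,\;c^*-\eta/h\}.$$

*A solution with deviation at most $\eta$ that meets the upper bound can be found in polynomial time.*

**Proof:** Take a solution of cost $D(\eta)$ and deviation at most $\eta$. On the cut of Lemma 1, we have $u_e-\tilde f_e\le D(\eta)+\eta$ for forward arcs and $\tilde f_e-l_e\le D(\eta)+\eta$ for backward arcs. The lower bound follows from (2).

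For the upper bound, put $\tau=\min\{c^*,\eta/h\}$ and $\delta=c^*-\tau$, and define

$$l'_e=\min\{\tilde f_e,\,l_e+\delta\},\qquad u'_e=\max\{\tilde f_e,\,u_e-\delta\}.$$

These bounds are within $\delta$ of the original ones, and $\tilde f$ satisfies them. Consider a saturated cut of a solution with flow $\tilde f$, cost $c^*$ and $h$ changes. For the original bounds, at most $h$ of its arcs have positive residual capacity from $S$ to $\bar S$, and each has at most $c^*$. For $l',u'$, each of these arcs has residual capacity at most $\tau$, and the others have none. Hence a maximum flow $f'$ for $l',u'$ satisfies $v(f')-v(\tilde f)\le h\tau$.

Decompose $f'-\tilde f$ conformally into $s-t$ paths and cycles, and add only the paths to $\tilde f$. The resulting flow is again maximum for $l',u'$. It differs from $\tilde f$ by at most $h\tau\le\eta$ on each arc.

■

In particular, the solution of Theorem 2 for $\tilde f$ costs at most $D(\eta)+\eta$. For a multiplicative guarantee we need a second estimate, which we state in a form that also covers partial observations. Suppose that each arc has an interval $[\varphi^-_e,\varphi^+_e]$, possibly with infinite ends. Call a flow *consistent* if it lies in all these intervals.

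**Lemma 4.** *Suppose that a feasible consistent flow exists, and let $f^\circ$ be one of maximum value. If some solution with a consistent flow has cost $\delta$, then*

$$c(f^\circ)\le v^*-v(f^\circ)\le 2m\delta.$$

**Proof:** By Theorem 2, the flow $f^\circ$ can be augmented by $c(f^\circ)$ in $G$. This proves the first inequality.

Let $f$ be the flow of the solution. The cut in (1) has capacity at most $v(f)+m\delta$ in $G$, so $v^*\le v(f)+m\delta$. The flow $f^\circ$ is maximum for the bounds $\max\{l_e,\varphi_e^-\}$ and $\min\{u_e,\varphi_e^+\}$, and it saturates a cut for them. On a forward arc of that cut,

$$f_e\le\min\{u_e+\delta,\varphi^+_e\}\le f^\circ_e+\delta .$$

In the same way, $f_e\ge f_e^\circ-\delta$ on a backward arc. Hence $v(f)\le v(f^\circ)+m\delta$.

■

We call a solution an *$(\alpha,\beta)$-approximation* if its deviation is at most $\alpha\eta$ and its cost is at most $\beta D(\eta)$.

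**Algorithm 1.** (Inexact Inverse Max Flow Algorithm)

**Input:** Network $G$, feasible flow $\tilde f$, rational numbers $\eta\ge0$ and $\alpha\in[1,m]$
**Output:** A solution with deviation at most $\alpha\eta$

1. Compute the solution of Lemma 3 for the tolerance $\alpha\eta$.
2. Compute a flow $f^\alpha$ of maximum value among the feasible flows with $\|f-\tilde f\|_\infty\le\alpha\eta$. Use Theorem 2 to obtain a solution of cost $c(f^\alpha)$.
3. Return the cheaper of the two solutions.

**Theorem 5.** *Algorithm 1 finds an $(\alpha,2m/\alpha)$-approximation in polynomial time. If $\alpha\ge h$, it finds an $(\alpha,1)$-approximation.*

**Proof:** Let $\delta=D(\eta)$, and let $\delta_1,\delta_2$ be the costs in Steps 1 and 2. The two bounds of Lemma 3 give $\delta_1\le\max\{0,\delta+(1-\alpha/h)\eta\}$. This proves the second claim. Since $h\le m$ and $\alpha\le m$, it also gives

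$$\delta_1\le\delta+(1-\alpha/m)\eta. \tag{3}$$

If $f^\alpha$ is maximum in $G$, then $\delta_2=0$ and we are done. Otherwise, take a cut that $f^\alpha$ saturates for the restricted bounds of Step 2. This cut is not saturated in $G$. It therefore has a forward arc with $f^\alpha_e=\tilde f_e+\alpha\eta$ or a backward arc with $f^\alpha_e=\tilde f_e-\alpha\eta$.

Let $f^1$ be the flow of Step 2 for the tolerance $\eta$. It satisfies the restricted bounds for $\alpha\eta$, and on the arc $e$ it stays at least $(\alpha-1)\eta$ away from the saturated bound. Summing over the cut gives $v(f^1)\le v(f^\alpha)-(\alpha-1)\eta$. We apply the first inequality of Lemma 4 to $f^\alpha$ and the second to $f^1$, and obtain

$$\delta_2\le v^*-v(f^\alpha)\le 2m\delta-(\alpha-1)\eta. \tag{4}$$

If $\eta\ge 2m\delta/\alpha$, then (4) gives $\delta_2\le2m\delta/\alpha$. Otherwise (3) gives $\delta_1\le 2m\delta/\alpha-\delta$.

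■

## 3 Hardness of Approximation

We now show that these guarantees are essentially best possible. The reduction starts from the following theorem, in which literals are counted with multiplicity.

**Theorem 6.** ***(Austrin, Guruswami and Håstad [2])*** *Fix an integer $k\ge1$. Given a CNF formula with exactly $2k+1$ literals in each clause, it is $\mathcal{NP}$-hard to distinguish between the following cases:*

- *some assignment makes at least $k$ literals true in every clause;*
- *the formula is unsatisfiable.*

A clause will be a node whose total inflow is almost fixed by the observation. To bring the arcs to its false literals closer to saturation, we have to take flow away from the arcs to its true literals. If nearly half of the literals are true, the decrease per arc is hardly larger than the increase. If none is true, the exchange is impossible. Ordinary 3-SAT is the case $k=1$, and it would give the next theorem only with $\varepsilon=1$.

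**Theorem 7.** *Fix $\varepsilon>0$ and $a,b>0$ with $a+b<1$. Given a simple acyclic network with $l=0$ and a feasible flow $\tilde f$ with $c^*=1$, it is $\mathcal{NP}$-hard to distinguish between the following cases:*

$$D(\eta)\le\max\Big\{1-\frac{\eta}{1+\varepsilon},\ m^{-b}\Big\}\quad\text{for all }\eta\ge0, \tag{I}$$

$$D(\eta)\ge 1-\eta\,m^{-a}\quad\text{for all }\eta\ge0. \tag{II}$$

**Proof:** Fix positive integers $k\ge1/\varepsilon$ and $r\ge 3/(1-a-b)$, and put $q=2k+1$. Let $\Phi$ be a formula as in Theorem 6, with variables $x_1,\dots,x_\nu$ and $\mu\ge1$ clauses. Let $d_\lambda$ be the number of occurrences of the literal $\lambda$. Define

$$z=13\nu+(2q+1)\mu,\qquad K=z^{\lceil ar\rceil},\qquad W=z^{r-1},\qquad \sigma=Kz/W.$$

Note that $2d_\lambda+1\le z$. Since $\lceil ar\rceil\le r-2$, we also have $K\le W$ and $\sigma\le1$.

*The network.* Besides $s$ and $t$, there is a node $C$ for each clause, a node $\lambda$ for each of the $2\nu$ literals, and a node $Y_i$ for each variable. A *link* is a directed path of two arcs through a new node of its own. Both arcs of a link get the same data, and every flow has the same value on both. All lower bounds are zero, and the remaining data are as follows.

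| Connection | Number and type | $\tilde f$ | $u-\tilde f$ |
|---|---|---|---|
| $s\to C$ | one *anchor* arc | $2qK$ | $K$ |
| $C\to\lambda$ | $K$ links per occurrence of $\lambda$ in $C$ | $2$ | $1$ |
| $\lambda\to Y_i$, for $\lambda\in\{x_i,\bar x_i\}$ | $K$ links | $2$ | $1$ |
| $Y_i\to t$ | one *anchor* arc | $4K$ | $K$ |
| $s\to\lambda$ | $W$ *supply* links | $2K/W$ | $\sigma$ |
| $\lambda\to t$ | $W$ *drain* links | $2Kd_\lambda/W$ | $\sigma$ |

The network is simple and acyclic, and it can be built in polynomial time. The inflow and outflow of $\tilde f$ are both $2qK$ at $C$, both $4K$ at $Y_i$, and both $2K(d_\lambda+1)$ at $\lambda$. Thus $\tilde f$ is a feasible flow. The number of arcs is

$$m=\mu+\nu+2K(q\mu+2\nu)+8\nu W\le zW=z^r.$$

Consequently,

$$K\ge z^{ar}\ge m^a\qquad\text{and}\qquad\sigma\le z^{ar+3-r}\le z^{-br}\le m^{-b}. \tag{5}$$

*The cut of an assignment.* Given any truth assignment, put $s$, all clause nodes and all true literals into $S$. Put $t$, all $Y_i$ and all false literals into $\bar S$. The middle node of a link goes to the same side as its first node. This cut has no backward arcs. Its forward arcs are the second arcs of

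1. the links from clauses to false literals and from true literals to the nodes $Y_i$;
2. the supply links of false literals and the drain links of true literals.

Their residual capacities are $1$ and $\sigma$, so $c^*\le1$ by (2). A residual path $s\to C\to\lambda\to Y_i\to t$ has capacity $1$. Hence $c^*=1$ by Theorem 2.

*The first case.* Suppose that an assignment makes at least $k$ literals true in every clause. Given $\eta\ge0$, put $\theta=\min\{1,\eta/(1+\varepsilon)\}$, and modify $\tilde f$ as follows.

- Let a clause have $j\le k+1$ false occurrences. Raise the flow on each link of a false occurrence by $\theta$. Lower the flow on each link of a true occurrence by $\theta j/(q-j)$, which is at most $\theta(1+1/k)\le2\theta$.
- At each $Y_i$, raise the flow on each link from the true literal by $\theta$, and lower it on each link from the false literal by $\theta$.

Conservation still holds at the clause nodes and at the nodes $Y_i$, with the anchors unchanged. A true literal now has a deficit between $0$ and $\theta K(2d_\lambda+1)$. A false literal has a surplus of $\theta K(d_\lambda+1)$. Both amounts are at most $\theta Kz=\theta\sigma W$. Cover each deficit evenly through the supply links of that literal, and remove each surplus evenly through its drain links. This raises the flow on such a link by at most $\theta\sigma$.

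The result is a flow $f$ with $0\le f\le u$ and

$$\|f-\tilde f\|_\infty\le\theta(1+1/k)\le\eta.$$

In the cut of the assignment, the forward arcs of the first kind now have residual capacity $1-\theta$. Those of the second kind were not modified and still have $\sigma$. Lowering the upper bounds of these arcs to their flow values makes $f$ maximum. Hence $D(\eta)\le\max\{1-\theta,\sigma\}$, and (I) follows from (5).

*The second case.* Suppose that $\Phi$ is unsatisfiable. Consider a solution with flow $f$, cost $\delta<1$ and deviation at most $\eta$. Let $(S,\bar S)$ be a cut satisfying (1). We claim that some anchor $e$ has

$$f_e-\tilde f_e\ge K(1-\delta). \tag{6}$$

If an anchor $e$ is a forward arc, then $f_e-\tilde f_e\ge K-\delta\ge K(1-\delta)$. So assume that no anchor is a forward arc. Then all clause nodes lie in $S$ and all $Y_i$ lie in $\bar S$. A link that starts in $S$ and ends in $\bar S$ contains a forward arc, wherever its middle node lies. If its upper bound is $3$, it therefore carries at least $3-\delta$.

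Suppose first that both $x_i$ and $\bar x_i$ lie in $S$ for some $i$. Then all $2K$ links into $Y_i$ carry at least $3-\delta$. By conservation, the anchor of $Y_i$ carries at least $4K+2K(1-\delta)$, and (6) holds.

Otherwise some assignment makes all literals in $S$ true. This assignment violates a clause $C$, so every literal of $C$ lies in $\bar S$. All $qK$ links out of $C$ then carry at least $3-\delta$. The anchor of $C$ carries at least $2qK+qK(1-\delta)$, and again (6) holds.

By (6), $\eta\ge K(1-\delta)$, that is, $\delta\ge1-\eta/K$. This inequality is trivial for $\delta\ge1$. Now (II) follows from (5).

■

We also apply Theorem 7 to the problem in which no tolerance is prescribed. For a fixed rational $\rho>0$, define the *mixed error* of a solution as

$$\max\{\text{cost},\ \text{deviation}/\rho\}.$$

For $\rho=1$ this is the Chebyshev distance between $(f,\hat l,\hat u)$ and $(\tilde f,l,u)$. It corresponds to the mixed forward-backward error of numerical analysis [8]. If a solution has mixed error $E$, then Lemma 3 gives $c^*-\rho E\le D(\rho E)\le E$. The solution of Theorem 2 for $\tilde f$ has mixed error $c^*\le(1+\rho)E$, so it is a $(1+\rho)$-approximation.

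**Corollary 8.** *Unless $\mathcal P=\mathcal{NP}$, none of the following can be computed in polynomial time, even on simple acyclic networks with zero lower bounds.*

1. *For fixed $a,b\ge0$ with $a+b<1$, an $(m^a,m^b)$-approximation.*
2. *For fixed $\varepsilon\in(0,1)$, a solution with cost at most $D(\eta)+(1-\varepsilon)\eta$ and deviation at most $m^{1-\varepsilon}\eta$. This holds for every fixed rational value of $\eta/c^*$ in $(0,1]$.*
3. *For fixed $\gamma<1+\rho$, a solution whose mixed error is at most $\gamma$ times the minimum.*

**Proof:** We use the instances constructed for Theorem 7. Since $m\ge\nu$ and formulas with boundedly many variables can be solved by enumeration, we may assume that $m$ exceeds any given constant.

For the first statement, choose $a'>a$ and $b'>b$ with $a'+b'<1$. Apply Theorem 7 with these exponents and $\varepsilon=1$, and take $\eta=2$. In case (I), the computed cost is at most $m^{b-b'}<1/2$. In case (II), it is at least $D(2m^a)\ge1-2m^{a-a'}>1/2$.

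For the second statement, apply Theorem 7 with the given $\varepsilon$, $a=1-\varepsilon/2$ and $b=\varepsilon/4$. For $0<\eta\le1$ and large $m$, the maximum in (I) is attained by its first term. The computed cost is then at most

$$1-\frac{\eta}{1+\varepsilon}+(1-\varepsilon)\eta=1-\frac{\varepsilon^2}{1+\varepsilon}\,\eta .$$

In case (II), it is at least $1-\eta m^{-\varepsilon/2}$, which is larger for large $m$.

For the third statement, choose $\varepsilon>0$ with $1+\rho/(1+\varepsilon)>\gamma$, and take $a=b=1/3$. Put $E_0=(1+\varepsilon)/(1+\varepsilon+\rho)$, so that $\gamma E_0<1$. In case (I), we have $D(\rho E_0)\le E_0$ for large $m$, and the computed mixed error is at most $\gamma E_0$. In case (II), the mixed error $E$ of any solution satisfies

$$E\ge D(\rho E)\ge1-\rho E\,m^{-1/3}.$$

Thus $E\ge1/(1+\rho m^{-1/3})>\gamma E_0$ for large $m$.

■

The first statement matches the exponents of Theorem 5 along the whole trade-off. The other two show that the constants $1$ and $1+\rho$ achieved by the maximum capacity path method cannot be lowered.

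The solutions built in the first case of Theorem 7 only decrease upper bounds. Hence the theorem and its corollary remain true if the lower bounds must stay fixed, or if the corrected flow must be feasible for the original network.

## 4 Inverse Maximum Flow Problem with a Partially Observed Flow

Suppose now that a feasible flow is observed exactly on a set $A'\subseteq A$, and that nothing is known about it elsewhere. The *partial problem* asks for a solution of minimum cost whose flow agrees with the observation on $A'$.

Apply Lemma 4 with a single point as the interval of each observed arc and the real line for every other arc. It gives a $2m$-approximation: extend the observation to a feasible flow of largest possible value, and then use Theorem 2.

The exponent of $m$ cannot be improved. Mere $\mathcal{NP}$-hardness is to be expected from the related results in [3, 9, 10]. The point of the next theorem is that the ratio is almost linear although all arcs have the same weight.

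**Theorem 9.** *For every fixed $\varepsilon>0$, it is $\mathcal{NP}$-hard to approximate the partial problem within a factor $m^{1-\varepsilon}$. This holds for simple acyclic networks with zero lower bounds in which only one arc is observed, and its observed flow is zero.*

**Proof:** Take a 3-SAT formula with variables $x_1,\dots,x_\nu$ and $\mu\ge2$ clauses. Fix an integer $r\ge\max\{2,2/\varepsilon\}$, and put

$$z=3\mu(\mu+3)+7\nu,\qquad W=z^{r-1}.$$

We use nodes $s$, $t$, $C$, $\lambda$ and $Y_i$ as before, and one further node $o$. All lower bounds are zero, and the connections are as follows.

| Connection | Number and type | $u$ |
|---|---|---|
| $s\to Y_i$ | one arc | $3\mu$ |
| $Y_i\to\lambda$, for $\lambda\in\{x_i,\bar x_i\}$ | $W$ links | $3\mu/W$ |
| $\lambda\to t$ | one arc | $2\mu$ |
| $\lambda\to C$, for $\lambda$ in $C$ | one arc | $1$ |
| $s\to o$, $\;o\to C$, $\;C\to t$ | one arc each | $1$ |

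The observation is $f_{so}=0$, which agrees with the zero flow. The network is simple and acyclic, and

$$m\le1+5\mu+3\nu+4\nu W\le zW=z^r.$$

Suppose that the formula has a satisfying assignment. For each clause $C$, choose a true literal $\lambda$ in it and send one unit along $\lambda\to C\to t$. Send $2\mu$ units on $(\lambda,t)$ for each true literal. A true literal then needs at most $3\mu$ units, which we supply through $Y_i$ and spread evenly over its links. All other arcs carry zero. This flow is feasible and agrees with the observation.

Let $\bar S$ consist of $t$ and the false literals. All backward arcs of this cut carry zero. All forward arcs are saturated, except the second arcs of the links into false literals. Lowering their upper bounds to zero gives a solution of cost $3\mu/W$.

Conversely, suppose that a solution with $f_{so}=0$ has cost $\delta<1/(\mu+3)$. Let $(S,\bar S)$ be a cut satisfying (1). Since $f_{so}<1-\delta$, we have $o\in S$. The flows on the $\mu$ arcs $(o,C)$ sum to zero, and each is at least $-\delta$. Each is therefore at most $(\mu-1)\delta<1-\delta$. It follows that every clause node lies in $S$, and hence $f_{Ct}\ge1-\delta$.

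If no literal of a clause $C$ were in $S$, the arcs from its literals would be backward arcs, each carrying at most $\delta$. The inflow of $C$ would be at most $(\mu+2)\delta<1-\delta$, contradicting conservation. Thus every clause has a literal in $S$.

If both $x_i$ and $\bar x_i$ were in $S$, each of their arcs to $t$ would carry at least $2\mu-\delta$. Together they have at most $2\mu$ arcs to clause nodes, each carrying at least $-\delta$. Their joint inflow equals the flow on $(s,Y_i)$, so

$$4\mu-(2\mu+2)\delta\le3\mu+\delta.$$

This gives $\mu\le(2\mu+3)\delta<2$, a contradiction. The literals in $S$ therefore extend to a satisfying assignment.

The optimum is thus at most $3\mu/W$ for a satisfiable formula and at least $1/(\mu+3)$ for an unsatisfiable one. The ratio of these bounds is

$$\frac{W}{3\mu(\mu+3)}>z^{r-2}\ge m^{1-2/r}\ge m^{1-\varepsilon}.$$

■
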